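\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of Hypergraph Representation Recovery\\ with Fractional Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random-effect models describe a hypergraph through node embeddings shared by all hyperlinks and a latent effect specific to each hyperlink. Li, Wu, Xu, and Zhu (2026) proved that maximizing the marginal likelihood of such a model recovers the shared parameters. Their proof passes through a uniform law of large numbers, obtained from a volumetric covering bound and Hoeffding's inequality. In this work, we give a shorter, self-contained proof that uses none of these three results. It bounds the probability of failure directly by the mean of a sum of fractional powers of likelihood ratios. This mean is controlled by Jensen's inequality and the fact that $3u\le 2+u^2+\log u$ for $u\ge1/2$. The same lines prove a stronger statement: with $m$ hyperlinks and $p_n$ parameters, the population criterion gap need only dominate $p_n\log m/m$, rather than its square root.
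\end{abstract}

\section{Introduction}

Many relational data sets are lists of sets, such as the diagnoses in each patient record or the ingredients of each recipe. These sets are the hyperlinks of a hypergraph. \citet{li2026} model them by giving each node an embedding and a degree parameter, and each hyperlink an unobserved random effect. Their main theorem, on \emph{shared-representation recovery}, says that the marginal maximum likelihood estimator consistently estimates the node parameters and the random-effect distribution, even if the number of nodes grows.

The existing proof has three stages after the population maximizer has been identified. First, a packing argument compares volumes of Euclidean balls to produce a net of the parameter space. Second, Hoeffding's inequality on this net gives a two-sided uniform bound on the difference between the empirical and population log-likelihoods. Third, this bound is converted into a bound on the population suboptimality of the estimator, which is then compared with the criterion gap.

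We bypass the comparison between empirical and population log-likelihoods. The estimator can be far from the truth only if some distant parameter has likelihood ratio at least one. A likelihood ratio has mean one, and a one-line inequality shows that a suitable fractional power of it has exponentially small mean. Adding these means over a grid proves the theorem.

\subsection{Related work}

\paragraph{Recovery with hyperlink random effects.}
The model, the assumptions, and the recovery theorem are due to \citet[Theorem~2.1]{li2026}. The proof in their Appendix~A.2 is the only earlier proof of that theorem known to us. We retain its use of the Lipschitz condition to pass to finitely many parameters at resolution of order $1/m$, and replace its probabilistic argument.

\paragraph{Likelihood-ratio methods.}
Controlling an estimator through expected roots of likelihood ratios is a classical idea \citep{ibragimov1981,barron1991,wong1995,zhang2006}; \citet{brinda2018} give a concise treatment for countable models. The resulting bounds involve Hellinger or R\'enyi divergences. For mixed models, \citet[Lemma~2.2]{ekvall2020} cover the set of distant parameters by cells on which the likelihood changes by a factor of at most two. The second half of our proof combines these standard devices. The first half is needed because the recovery theorem is stated in terms of a Kullback--Leibler gap.

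\paragraph{Fast rates for bounded losses.}
Kullback--Leibler and Hellinger divergences are comparable when density ratios are bounded \citep{birge1998,yang1998}, and analogous comparisons hold for general losses \citep{vanerven2015,grunwald2020}. The closest precedent for our key step is \citet{mehta2014}. They bound $\E e^{-\eta X/2}$ in terms of $\E X$ for bounded $X$ with $\E e^{-\eta X}=1$, through a moment problem whose dual consists of pointwise inequalities among $x$, $e^{\eta x/2}$, and $e^{\eta x}$. They and \citet{mehta2017} deduce fast rates for parametric classes, so the improved rate below is an instance of a known phenomenon. Our scalar inequality is one of these dual inequalities, chosen so that its derivative factors. It gives the constant $1/6$ in place of their $0.18$, and it can be checked at sight.

\subsection{Contribution and organization of the paper}

This paper makes two contributions. First, it proves the recovery theorem of \citet{li2026} at full strength by a first-moment calculation, without invoking any of the results cited above. Second, the calculation gives an explicit finite-sample bound and a weaker gap condition at no additional cost.

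Section~\ref{sec:model} recalls the model and states the theorem. Section~\ref{sec:method} explains the argument and compares it with the original one, and Section~\ref{sec:conclusion} concludes. The regularity conditions and the complete proof are in Appendix~\ref{app:theory}.

\section{Representation Recovery under Hyperlink Random Effects}
\label{sec:model}

We use the notation of \citet{li2026}. A hypergraph with $n$ nodes and $m$ hyperlinks is recorded by incidence vectors $\bv_1,\ldots,\bv_m\in\{0,1\}^n$. The parameter $\vartheta=(\bZ,\balpha,\bgamma)$ consists of node embeddings $\bZ=(\bz_1,\ldots,\bz_n)^\top\in\RR^{n\times d}$, degree parameters $\balpha\in\RR^n$, and the index $\bgamma\in\RR^s$ of a random-effect distribution $\PP_{\bF,\bgamma}$ on $\RR^d$. It has $p_n=n(d+1)+s$ entries and ranges over a set $\cT_n$. With $\sigma(x)=1/(1+e^{-x})$, the marginal law of one hyperlink is
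\[
 q_{n,\vartheta}(\bv)=\int\prod_{i=1}^n
 \sigma(\bff^\top\bz_i+\alpha_i)^{v_i}
 \{1-\sigma(\bff^\top\bz_i+\alpha_i)\}^{1-v_i}\,d\PP_{\bF,\bgamma}(\bff).
\]
This is a mixture of product Bernoulli laws, so $\sum_{\bv}q_{n,\vartheta}(\bv)=1$. The true parameter is $\vartheta_n^\star=(\bZ_n^\star,\balpha_n^\star,\bgamma^\star)$, and $\PP$ and $\E$ refer to the true law of the data.

\paragraph{Shared-representation recovery.}
Put $h_{n,\vartheta}=n^{-1}\log q_{n,\vartheta}$. The empirical and population criteria are
\[
 \widehat M_{m,n}(\vartheta)=\frac1m\sum_{j=1}^m h_{n,\vartheta}(\bv_j),
 \qquad
 M_n(\vartheta)=\E\,h_{n,\vartheta}(\bv_1).
\]
The distance between parameters and the population criterion gap are given by
\begin{align*}
 r_n(\vartheta_1,\vartheta_2)^2
 &=\frac{\|\bZ_1-\bZ_2\|_F^2}{n}+\frac{\|\balpha_1-\balpha_2\|_2^2}{n}
   +\|\bgamma_1-\bgamma_2\|_2^2,\\
 g_n(\varepsilon)
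 &=\inf\bigl\{M_n(\vartheta_n^\star)-M_n(\vartheta):
   \vartheta\in\cT_n,\ r_n(\vartheta,\vartheta_n^\star)\ge\varepsilon\bigr\},
\end{align*}
where $\inf\varnothing=+\infty$. The gap is nonnegative, since $M_n(\vartheta_n^\star)-M_n(\vartheta)$ is a Kullback--Leibler divergence divided by $n$. Let $a_{m,n}=\sqrt{p_n\log m/m}$. Limits are taken as $m\to\infty$, and $n$ may depend on $m$.

\begin{theorem}[Shared-representation recovery]
\label{thm:main}
Under Assumptions~\ref{ass:space}--\ref{ass:lip} in Appendix~\ref{app:conditions}, there is a constant $\kappa\ge1$, independent of $m$ and $n$, such that any maximizer $\widehat\vartheta=(\widehat\bZ,\widehat\balpha,\widehat\bgamma)$ of $\widehat M_{m,n}$ on $\cT_n$ satisfies
\begin{equation}
\label{eq:tail}
 \PP\{r_n(\widehat\vartheta,\vartheta_n^\star)\ge\varepsilon\}
 \le 2\,m^{p_n}\exp\Bigl\{-\frac{m\,g_n(\varepsilon)}{6\kappa}\Bigr\}
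 \qquad\text{for all }\varepsilon>0.
\end{equation}
Consequently, if $a_{m,n}^2/g_n(\varepsilon)\to0$ for every $\varepsilon>0$, then
\begin{equation}
\label{eq:recovery}
 \frac{\|\widehat\bZ-\bZ_n^\star\|_F}{\sqrt n}
 +\frac{\|\widehat\balpha-\balpha_n^\star\|_2}{\sqrt n}
 +\|\widehat\bgamma-\bgamma^\star\|_2\xrightarrow{\PP}0.
\end{equation}
\end{theorem}

Theorem~2.1 of \citet{li2026} has the same four assumptions. It requires $a_{m,n}\to0$ and $a_{m,n}/g_n(\varepsilon)\to0$ for every $\varepsilon>0$, and concludes \eqref{eq:recovery} with $\widehat\bZ\mathbf D$ in place of $\widehat\bZ$ for some diagonal sign matrix $\mathbf D$. Multiplying the two limits gives $a_{m,n}^2/g_n(\varepsilon)\to0$. Their theorem therefore follows from Theorem~\ref{thm:main}, with $\mathbf D=\mathbf I_d$.

\section{Recovery via Fractional Likelihood Ratios}
\label{sec:method}

In this section, we describe the idea of the proof in Appendix~\ref{app:proof} and what it changes.

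\paragraph{The fractional likelihood ratio.}
The Lipschitz condition bounds $|\log(q_{n,\vartheta}/q_{n,\vartheta_n^\star})|$ by $\kappa n$. We therefore work with
\[
 u_\vartheta=\bigl(q_{n,\vartheta}/q_{n,\vartheta_n^\star}\bigr)^{1/(2\kappa n)},
\]
which always exceeds $1/2$. Both nonconstant terms on the right of
\begin{equation}
\label{eq:scalar}
 3u\le 2+u^2+\log u\qquad(u\ge1/2)
\end{equation}
then have means that we know. The mean of $u_\vartheta^2$ is at most one, because $q_{n,\vartheta}$ has total mass one. The mean of $\log u_\vartheta$ is $-\{M_n(\vartheta_n^\star)-M_n(\vartheta)\}/(2\kappa)$ by definition. Thus the gap pushes $\E u_\vartheta$ below one, and independence raises this mean to the $m$-th power.

\paragraph{Comparison with uniform convergence.}
The main simplification is that \eqref{eq:scalar} and one expectation replace the second and third stages of the original proof. There is no concentration inequality, no uniform deviation to estimate, no deviation level to tune, and no transfer of a deviation bound to the estimator. A smaller saving is that the packing argument becomes a count of $m^{p_n}$ subcubes.

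The two proofs also use different information. Hoeffding's inequality treats $h_{n,\vartheta}$ as an arbitrary bounded function and gives an exponent of order $m\,g_n(\varepsilon)^2$. We use the normalization of $q_{n,\vartheta}$ and obtain an exponent of order $m\,g_n(\varepsilon)$. For example, if $g_n(\varepsilon)$ is of order $1/n$, the original gap condition reads $n^3\log m/m\to0$, whereas ours reads $n^2\log m/m\to0$.

\section{Conclusion}
\label{sec:conclusion}

We have derived shared-representation recovery under hyperlink random effects from one scalar inequality and a sum over a grid. The proof is finite-sample, and it lowers the required gap from order $a_{m,n}$ to order $a_{m,n}^2$.

Several questions lie outside this argument. It uses correct specification of the marginal law, which the theorem assumes, whereas a uniform deviation bound remains valid under misspecification. Like the original theorem, it takes the gap as given, and lower bounds on $g_n(\varepsilon)$ for particular random-effect families would be useful. Finally, we do not claim that the factor $\log m$ is necessary.

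\appendix

\section{Theoretical Analysis}
\label{app:theory}

\subsection{Discussion on the Regularity Conditions}
\label{app:conditions}

We first restate the four conditions of \citet{li2026}.

\begin{assumption}[Parameter space]
\label{ass:space}
The integers $d$ and $s$ do not vary. The set $\cT_n$ is compact and $\vartheta_n^\star\in\cT_n$. On $\cT_n$ we have $\|\bz_i\|_2\le C_Z$ and $|\alpha_i|\le C_\alpha$ for all $i$, and $\bgamma\in\Gamma$, where the finite constants $C_Z,C_\alpha$ and the compact set $\Gamma\subset\RR^s$ do not depend on $n$. Elements of $\cT_n$ are normalized: the random effect has mean zero and identity scale, $\bZ^\top\bZ$ is diagonal with strictly decreasing positive entries, and coordinate signs and any mixture labels follow a fixed convention.
\end{assumption}

\begin{assumption}[Sampling]
\label{ass:iid}
The vectors $\bv_1,\ldots,\bv_m$ are independent draws from $q_{n,\vartheta_n^\star}$.
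\end{assumption}

\begin{assumption}[Identification]
\label{ass:id}
The only $\vartheta\in\cT_n$ with $q_{n,\vartheta}=q_{n,\vartheta_n^\star}$ is $\vartheta_n^\star$.
\end{assumption}

\begin{assumption}[Likelihood regularity]
\label{ass:lip}
For some finite $C,L$ not depending on $n$, and for all $\bv\in\{0,1\}^n$ and $\vartheta,\vartheta_1,\vartheta_2\in\cT_n$,
\[
 q_{n,\vartheta}(\bv)>0,\qquad -C\le h_{n,\vartheta}(\bv)\le0,\qquad
 |h_{n,\vartheta_1}(\bv)-h_{n,\vartheta_2}(\bv)|\le L\,r_n(\vartheta_1,\vartheta_2).
\]
\end{assumption}

Compactness and the Lipschitz condition guarantee that a maximizer exists. The proof below does not use the constant $C$. Nor does it use the normalization or Assumption~\ref{ass:id}, whose role is to make the gap positive.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\begin{proof}
View $\vartheta$ as the vector of its $p_n$ entries. By Assumption~\ref{ass:space}, $\cT_n\subset[-B,B]^{p_n}$ for some $B>0$ independent of $n$. Set $\kappa=\max\{1,\,2BL\sqrt{d+1+s}\}$. Since $r_n(\vartheta_1,\vartheta_2)\le\sqrt{d+1+s}\,\|\vartheta_1-\vartheta_2\|_\infty$, Assumption~\ref{ass:lip} gives
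\begin{equation}
\label{eq:lip}
 |h_{n,\vartheta_1}(\bv)-h_{n,\vartheta_2}(\bv)|
 \le\kappa\,\frac{\|\vartheta_1-\vartheta_2\|_\infty}{2B}\le\kappa .
\end{equation}
Let $\cA=\{\vartheta\in\cT_n:r_n(\vartheta,\vartheta_n^\star)\ge\varepsilon\}$. If $\cA$ is empty, both sides of \eqref{eq:tail} are zero, so assume it is not.

\medskip\noindent\emph{One parameter.}
For $\vartheta\in\cA$, let
\[
 u_\vartheta(\bv)
 =\Bigl\{\frac{q_{n,\vartheta}(\bv)}{q_{n,\vartheta_n^\star}(\bv)}\Bigr\}^{1/(2\kappa n)}
 =\exp\Bigl\{\frac{h_{n,\vartheta}(\bv)-h_{n,\vartheta_n^\star}(\bv)}{2\kappa}\Bigr\}.
\]
By \eqref{eq:lip}, $u_\vartheta\ge e^{-1/2}>1/2$. As $\kappa n\ge1$, Jensen's inequality gives
$\E u_\vartheta(\bv_1)^2\le\{\sum_{\bv}q_{n,\vartheta}(\bv)\}^{1/(\kappa n)}=1$.
The function $2+u^2+\log u-3u$ vanishes at $u=1$ and has derivative $(2u-1)(u-1)/u$, so it is nonnegative for $u\ge1/2$. Therefore
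\begin{equation}
\label{eq:mean}
 \E u_\vartheta(\bv_1)\le1+\tfrac13\,\E\log u_\vartheta(\bv_1)
 =1-\frac{M_n(\vartheta_n^\star)-M_n(\vartheta)}{6\kappa}
 \le e^{-g_n(\varepsilon)/(6\kappa)} .
\end{equation}

\medskip\noindent\emph{Summing over a grid.}
Cut $[-B,B]^{p_n}$ into $m^{p_n}$ cubes of side $2B/m$. Form a nonrandom set $\cG$ by picking one point of $\cA$ from each cube that meets $\cA$. If $\widehat\vartheta\in\cA$, some $\vartheta\in\cG$ shares a cube with it, and \eqref{eq:lip} and maximality give
\[
 \widehat M_{m,n}(\vartheta)\ge\widehat M_{m,n}(\widehat\vartheta)-\kappa/m
 \ge\widehat M_{m,n}(\vartheta_n^\star)-\kappa/m .
\]
This says that $\prod_{j=1}^m u_\vartheta(\bv_j)\ge e^{-1/2}>1/2$. Hence, for every sample,
\[
 \mathbf 1\{\widehat\vartheta\in\cA\}\le2\sum_{\vartheta\in\cG}\prod_{j=1}^m u_\vartheta(\bv_j).
\]
Taking expectations, and using independence, \eqref{eq:mean}, and $|\cG|\le m^{p_n}$, proves \eqref{eq:tail}.

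Finally, if $a_{m,n}^2/g_n(\varepsilon)\to0$, then eventually $m\,g_n(\varepsilon)\ge12\kappa\,p_n\log m$, and the right side of \eqref{eq:tail} is at most $2m^{-p_n}\to0$. The left side of \eqref{eq:recovery} is at most $3r_n(\widehat\vartheta,\vartheta_n^\star)$, so \eqref{eq:recovery} follows.
\end{proof}

\end{document}
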